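\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bN}{\mathbf N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\ff}{\mathfrak f}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fW}{\mathfrak W}
\newcommand{\eps}{\varepsilon}
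\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\seg}{seg}
\DeclareMathOperator{\vol}{vol}

\title{Sharp lower bounds for artificial neural network approximations:
The price of removing hidden layers under the Gaussian measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep artificial neural networks (ANNs) can describe high-dimensional functions far
more economically than shallow ones. Grohs, Ibragimov, Jentzen, and Koppensteiner
found functions on $\R^d$ which ReLU ANNs with $O(d)$ hidden layers and $O(d^3)$
parameters approximate in $L^2$ of the standard normal distribution, while ANNs with
$O(d^{1-\delta})$ hidden layers and polynomially bounded weights need
$\exp(\Omega(d^\delta))$ parameters. We determine the optimal form of this separation
for unrestricted weights. An explicit ANN with $d$ hidden layers and $O(d^3)$
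parameters requires $\exp(\Omega(d^2/H))$ parameters from ANNs with $H$ hidden layers,
for every $H<d$. For $H\ge2$ no ANN of this size requires more than
$\exp(O(d^2/H))$. Thus $d^\delta$ is replaced by the sharp order $d^{1+\delta}$, and the
loss of a single layer already causes the curse of dimensionality. If the deep ANN
must have polynomially bounded weights, we obtain $d^{\kappa d/H}$ for arbitrarily
large $\kappa$, with an asymptotically exact exponent. We also treat locally connected
ANNs with $L$ hidden layers. Until it saturates at $dL/H$, the worst-case exponent has
order $(L/H)^{\Delta+1}$ on $\Delta$-dimensional grids and is exponential in $L/H$ on
graphs of bounded degree.
\end{abstract}

\tableofcontents

\section{Introduction}

The artificial neural networks (ANNs) which are used to approximate functions of many
variables usually have many hidden layers. A basic problem of their approximation
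theory is to determine how many additional parameters become necessary when some of
these layers are given up.

Several kinds of lower bounds are available in the literature. For separations
between one and two hidden layers we refer to Eldan \& Shamir \cite{ES} and Daniely
\cite{Dan} and, for the standard normal distribution, to Bortolotto et al.\ \cite{BGO}.
For ANNs of growing depth we refer to Telgarsky \cite{Tel}, Arora et al.\ \cite{ABMM},
and Gonon et al.\ \cite{GGJ}. Counting affine pieces along a line, as is done there,
allows arbitrary weights. For a deep ANN with $O(d)$ layers of polynomial width,
however, it cannot give more than $d^{O(d/H)}$ against $H$ hidden layers. The starting
point of this article is Grohs et al.\ \cite[Theorems 1.1 and 6.1]{GIJK}. There,
functions of norm one in $L^2$ of the standard normal distribution on $\R^d$ are
approximated with $O(d)$ hidden layers and $O(d^3)$ parameters, and
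$\exp(\Omega(d^\delta))$ parameters are shown to be necessary with $O(d^{1-\delta})$
hidden layers. All weights are polynomially bounded, and the lower bound rests on this
restriction. The work closest to ours in method is Safran \cite{Saf}. For every depth
it provides an ANN of width $O(d^4)$ whose approximation with $H$ hidden layers, one
fewer than it has, needs width larger than $2^d/(2dH)$. The error is measured with a
distribution which is constructed together with the target function and depends on the
depth. In the opposite direction, Brunck et al.\ \cite{BHRSY} show that two
sufficiently wide hidden layers simulate every ReLU ANN exactly.

The aim of this article is to obtain matching lower and upper bounds, for all pairs of
depths, under the standard normal distribution. Our main results are
Theorems~\ref{thm:explicit}, \ref{thm:dense}, and \ref{thm:local} in
Section~\ref{sec:main}. The following special case concerns the range of depths and
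sizes considered in \cite{GIJK}.

\begin{theorem}\label{thm:intro}
Let $\gamma_d$ be the standard normal distribution on $\R^d$ and let $\bN_d$ be the set
of ReLU ANNs with $d$ inputs and one output. For $\Phi\in\bN_d$ let $\cR(\Phi)$ be its
realization, $\cH(\Phi)$ its number of hidden layers, $\cP(\Phi)$ its number of
parameters, and $|\Phi|$ the largest modulus of a parameter, and let
\begin{equation}\label{eq:cost}
\Cost(\Phi,H,\eps)=\inf\bigl\{\cP(\Psi)\colon \Psi\in\bN_d,\ \cH(\Psi)\le H,\
\|\cR(\Psi)-\cR(\Phi)\|_{L^2(\gamma_d)}\le\eps\bigr\}.
\end{equation}
Then there exist $\Phi_d,\Phi_{d,n},\Phi_d'\in\bN_d$, $d\ge n\ge2$, each with $d$ hidden
layers and a realization of norm one in $L^2(\gamma_d)$, such that for all
$d\ge n\ge2$, $H\in\{1,\dots,d-1\}$, $\eps\in(0,1)$
\begin{enumerate}
\item\label{i1} it holds that $\cP(\Phi_d)\le4800d^3$ and
\[
\Cost(\Phi_d,H,\eps)\ge\tfrac{1-\eps^2}{5}\,2^{d^2/(2H)},
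\]
\item\label{i2} it holds, if $H\ge2$, for all $c\ge1$ and all $\Phi\in\bN_d$ with
$\cH(\Phi)\le cd$ and $\cP(\Phi)\le cd^3$ that
\[
\Cost(\Phi,H,\eps)\le3c^2d^7\exp(16cd^2/H),
\]
\item\label{i3} it holds that $\cP(\Phi_{d,n})\le4800n^2d^3$,
$|\Phi_{d,n}|\le(8d)^{10n^7}$, and
\[
\Cost(\Phi_{d,n},H,\eps)\ge\tfrac{1-\eps^2}{5}\,d^{\,nd/(2H)},
\]
and
\item\label{i4} it holds that $\Phi_d'$ has at most $6000d^2$ non-zero parameters and, if
$H\le d/(12\log_2d)$, that
\[
\Cost(\Phi'_d,H,\eps)\ge\tfrac{1-\eps^2}{5}\,2^{d^2/(8H)}.
\]
\end{enumerate}
Moreover, for fixed $n$ and $\eps$ we have
$\Cost(\Phi_{d,n},H,\eps)=d^{(2n+o(1))d/H}$ as $H\to\infty$ and $d/H\to\infty$.
\end{theorem}

We add some comments on this statement. The approximating ANNs in \eqref{eq:cost} have
arbitrary weights. Since the zero function has error one, the range $\eps\in(0,1)$ covers
every non-trivial accuracy. For $H\approx d^{1-\delta}$, item~\ref{i1} raises the exponent
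$d^\delta$ of \cite{GIJK} to $d^{1+\delta}$, and it remains exponential in $d$ up to
$H=d-1$. By item~\ref{i2}, no target ANN of comparable depth and size admits an exponent
of larger order.

The ANNs in items~\ref{i1} and \ref{i4} have large weights. For the first we show
$|\Phi_d|\le2^{30d^7}$, and for the second we prove no bound. Item~\ref{i3} keeps all
requirements which \cite{GIJK} places on the deep ANN, removes the restriction on the
shallower ANN, and gains a factor $n\ln d$ in the exponent. Counting affine pieces of an
ANN of width $O(d)$ corresponds to $n=1$. We do not know whether the exponent $d^2/H$
can be reached with polynomially bounded weights. Our target functions are piecewise
affine, and smooth ones are obtained in Remark~\ref{rem:smooth}. As in \cite{GIJK}, they
are large on a set of small measure. For polynomially bounded targets, a superpolynomial
Gaussian separation between two fixed numbers of hidden layers, both at least three,
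would imply new lower bounds for threshold circuits; see Vardi \& Shamir \cite{VS}.

The lower bounds build on the following idea of Safran \cite{Saf} (cf.\ also \cite{SRV}).
One layer folds many small cubes, centered at perturbed lattice points, onto a single
cube. A determinant estimate shows that a hyperplane meets few of them, so that a narrow
layer is affine on most of them. For folding by zigzag maps see \cite{MPCB,Tel}. We add
three ingredients. The first is a fold of linear width which maps nothing else into the
cube, based on a matrix of Gabizon \& Raz \cite{GR}. The second is a compactly supported
final function which costs no additional layer. It consists of thin $\ell^1$-spheres (for
$\ell^1$-radial targets see Safran \& Shamir \cite{SS}) and makes the Gaussian measure
accessible. The third concerns sparse layers, for which a single fold is not enough.
There we follow a hyperplane through many folds, in the spirit of the wide trail strategy
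of Daemen \& Rijmen \cite{DR} and of the link between disjoint paths and non-zero minors
in Valiant \cite{Val}. The general upper bounds enumerate activation patterns, a known
device (cf., e.g., Villani \& Schoots \cite{ViSc}), on suitably chosen groups of layers.

The article proceeds as follows. Section~\ref{sec:basics} fixes the notation for ANNs.
Section~\ref{sec:hit} constructs the target functions and estimates how often a
hyperplane meets the pieces of their supports. From this, Section~\ref{sec:lower} derives
lower bounds for the number of ANN parameters. Section~\ref{sec:upper} contains the upper
bounds. Section~\ref{sec:main} combines both and proves Theorem~\ref{thm:intro}.

\section{Basics on artificial neural networks (ANNs)}\label{sec:basics}

The material of this section is standard. We describe ANNs as in \cite[Section 2]{GIJK},
and in Lemma~\ref{lem:patterns} we put the usual count of activation patterns into the form
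needed in Section~\ref{sec:upper}.

\subsection{Description of ANNs}

We write $s_+=\max\{s,0\}$ and apply this componentwise to vectors.

\begin{definition}
An ANN $\Phi\in\bN_d$ consists of $h\in\N_0$, widths $l_0=d$, $l_1,\dots,l_h\in\N$,
$l_{h+1}=1$, and pairs $(W_k,B_k)\in\R^{l_k\times l_{k-1}}\times\R^{l_k}$, $1\le k\le h+1$.
Its realization is $\cR(\Phi)(x_0)=W_{h+1}x_h+B_{h+1}$, where $x_k=(W_kx_{k-1}+B_k)_+$ for
$1\le k\le h$. We set $\cH(\Phi)=h$ and $\cP(\Phi)=\sum_{k=1}^{h+1}l_k(l_{k-1}+1)$. We call
$\Phi$ \emph{normalized} if $\|\cR(\Phi)\|_{L^2(\gamma_d)}=1$.
\end{definition}

An affine map between two layers can be absorbed into the second one. Moreover,
\begin{equation}\label{eq:count}
1+l_1+\dots+l_h\le\cP(\Phi)\le2(h+1)\max\{l_0,\dots,l_h\}^2 .
\end{equation}

\subsection{Activation patterns}

The \emph{activation pattern} of a group of consecutive hidden layers at an input is the
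set of its neurons with positive value.

\begin{lemma}\label{lem:patterns}
The hidden layers $i+1,\dots,j$ of an ANN, with inputs ranging over $\R^{l_i}$, have at most
$\exp(2\sum_{k=i+1}^j\sqrt{l_{k-1}l_k})$ activation patterns.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
It suffices to treat one layer with $m$ inputs and $l$ neurons. If $m\ge l$, then
$2^l\le\exp(2\sqrt{ml})$. Let $m<l$. Choose one input for each pattern and lower all biases
slightly. The chosen inputs keep their patterns and lie in distinct open cells of an
arrangement of at most $l$ hyperplanes in $\R^m$. There are at most $\sum_{q\le m}\binom lq$
such cells \cite{Zas}. With $x=\sqrt{m/l}$ this sum is at most
$x^{-m}(1+x)^l\le\exp(m/x+lx)=\exp(2\sqrt{ml})$.
\end{proof}

\section{Upper bounds for hyperplane hitting probabilities}\label{sec:hit}

In this section we associate a target function and a random chain of nested convex sets
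with a family of contractions. Propositions~\ref{prop:hit1} and \ref{prop:hit2} bound, for
two such families, the probability that a hyperplane meets the chain over several steps.
Proposition~\ref{prop:hit1} uses Lemma~\ref{lem:seg} for the last step and
Lemma~\ref{lem:cubes} for the other steps. Lemma~\ref{lem:cubes}, in turn, uses
Lemma~\ref{lem:GR}, an integer version of a rank lemma from \cite{GR}. Hyperplanes are
always affine. We use twice the following observation (cf.\ Odlyzko \cite{Odl}), which holds
because suitable $m$ coordinates determine the points of the subspace:
\begin{equation}\label{eq:odl}
\text{an $m$-dimensional affine subspace of $\R^N$ contains at most $2^m$ points of $\{0,1\}^N$.}
\end{equation}

\subsection{Folding systems and their target functions}

\begin{setting}\label{set}
Let $d\ge n\ge2$, $L\ge2$, and $b\ge3$ be integers and let
\[
M=2^b,\qquad T=M^{2n^5},\qquad\Lambda=T^{n+3},\qquad\eta=(n+3)/\Lambda,\qquad\theta=(4/M)^n .
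\]
Let $\cA=\{0,\dots,M-1\}^n$, $Q=[-M,M]^n$, and $\nu(x)=\sum_{i=1}^nM^{i-1}x_i$ for
$x\in\R^n$. For $a\in\cA$ let
\[
K_a=a+[-\tfrac14,\tfrac14]^n,\qquad
D_a=\operatorname{diag}((-1)^{a_1},\dots,(-1)^{a_n}),\qquad
\rho_a=\tfrac18+\nu(a)/T ,
\]
and for $\|\omega\|_1=1$ let $\seg(a,\omega)=\{a+s\omega\colon\rho_a\le s\le\rho_a+\eta\}$.
Finally, let
\[
g(s)=\sum_{j=0}^{n+3}(-1)^j\binom{n+3}{j}(s-j)_+,\qquad
\psi(y)=\sum_{a\in\cA}g\bigl(\Lambda(\|y-a\|_1-\rho_a)\bigr).
\]
\end{setting}

Setting~\ref{set} is in force until the end of Subsection~\ref{sub:spec}. Numerical
inequalities between its constants which are stated without comment follow from
$M\ge8$, $n\ge2$, $T=M^{2n^5}\ge M^{4n^4}$, and $\Lambda\ge T^5$. For instance,
$[\rho_a,\rho_a+\eta]\subseteq[\frac18,\frac18+M^n/T]$, and hence
$\seg(a,\omega)\subseteq K_a\subseteq Q$.

The function $g$ is the $(n+1)$-th backward difference of the hat function
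$s_+-2(s-1)_++(s-2)_+$. Therefore $g$ vanishes outside $(0,n+3)$, and moving the differences
to the other factor gives
\begin{equation}\label{eq:moments}
\int_\R g(s)P(s)\,ds=0\qquad\text{for all polynomials $P$ of degree at most $n$.}
\end{equation}
Also $g(s)=s$ on $[0,1]$. The function $\psi$ vanishes outside the union of the segments
$\seg(a,\omega)$, which are pairwise disjoint.

\begin{definition}\label{def:fold}
A \emph{folding system} is a family of affine bijections $S_{t,a}$ of $\R^n$,
$1\le t\le L-2$, $a\in\cA$, such that $S_{t,a}(Q)\subseteq K_a$, such that $S_{t,a}$ is
$\Lambda^{-1}$-Lipschitz for $\|\cdot\|_\infty$, and such that the modulus of its
determinant does not depend on $a$. For a word $w=(a^1,\dots,a^j)$ let
$S_w=S_{1,a^1}\circ\dots\circ S_{j,a^j}$, the empty word giving the identity. The
\emph{target function} $\ff\colon\R^d\to\R$ of the system is defined by
\[
f=\sum_{w\in\cA^{L-2}}\psi\circ S_w^{-1},\qquad\ff(x)=\alpha f(\Lambda x_1,\dots,\Lambda x_n),
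\]
where $\alpha>0$ is chosen such that $\|\ff\|_{L^2(\gamma_d)}=1$.
\end{definition}

The sets $S_w(Q)$ for words of equal length are pairwise disjoint.

\begin{definition}\label{def:chain}
Given a folding system, let $a^1,\dots,a^{L-1}$ be uniformly distributed on $\cA$ and let
$\omega$ be uniformly distributed on the unit sphere of $\|\cdot\|_1$, all independently. Let
\[
C_j=S_{(a^1,\dots,a^j)}(Q)\quad(0\le j\le L-2),\qquad
C_{L-1}=S_{(a^1,\dots,a^{L-2})}\bigl(\seg(a^{L-1},\omega)\bigr),
\]
so that $C_0\supseteq\dots\supseteq C_{L-1}$. For $1\le k\le L-1$ let $\vartheta_k$ be the
supremum of $\Prob(E\cap C_{j+k}\ne\emptyset\mid a^1,\dots,a^j)$ over all $0\le j\le L-1-k$,
all values of $a^1,\dots,a^j$, and all hyperplanes $E\subseteq\R^n$.
\end{definition}

\subsection{Hitting probabilities for radial segments}

\begin{lemma}\label{lem:seg}
Let $a$ and $\omega$ be independent and uniformly distributed as in
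Definition~\ref{def:chain}. Then every hyperplane $E$ satisfies
$\Prob(E\cap\seg(a,\omega)\ne\emptyset)\le M^{-n}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:seg}]
Let $E=\{x\colon\langle v,x\rangle=c\}$ with $\|v\|_\infty=1$. Write
$\omega_i=\sigma_i\xi_i$, where $\sigma\in\{-1,1\}^n$ and $\xi$ is uniformly distributed on the
standard simplex and independent of $\sigma$. We condition on $\sigma$. If $E$ meets the
segment, then
\begin{equation}\label{eq:meet}
\Bigl|\langle v,a\rangle+\rho_a\sum_{i=1}^n\sigma_iv_i\xi_i-c\Bigr|\le\eta .
\end{equation}

Suppose first that $|\sigma_iv_i-\sigma_jv_j|\ge T^{-2}$ for some $i,j$. We have
$\Prob(\xi_i+\xi_j\le1/T)\le\Prob(\xi_i\le1/T)\le n/T$. Given $a$ and the other coordinates
of $\xi$, the sum $\xi_i+\xi_j$ is fixed, $\xi_i$ is uniform on $[0,\xi_i+\xi_j]$, and
\eqref{eq:meet} confines $\xi_i$ to an interval of length $16\eta T^2$. Thus \eqref{eq:meet}
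has probability at most $n/T+16\eta T^3\le M^{-n}$.

Otherwise, since some $|v_i|$ equals one, there is $\kappa\in\{-1,1\}$ with
$\|v-\kappa\sigma\|_\infty\le T^{-2}$. Then \eqref{eq:meet} implies
\[
|\langle\sigma,a\rangle+\rho_a-\kappa c|\le\eta+(nM+1)T^{-2}<1/(2T).
\]
The numbers $\langle\sigma,a\rangle+\rho_a$, $a\in\cA$, lie in $\frac18+T^{-1}\Z$ and have
distinct fractional parts. Hence at most one of the $M^n$ values of $a$ is possible.
\end{proof}

\subsection{Hitting probabilities for an explicit folding system}

\begin{definition}\label{def:explicit}
Let $\ft=2^{n^2}$ and $V=(\ft^{\,ij})_{1\le i\le n,\,0\le j<nb}$. For $a\in\cA$ let
$z(a)\in\{0,1\}^{nb}$ be given by $\nu(a)=\sum_{j=0}^{nb-1}2^jz_j(a)$. The \emph{explicit
system} is
\[
S_{t,a}(y)=S_a(y)=p(a)+\Lambda^{-1}D_ay,\qquad p(a)=a+T^{-1}D_aVz(a).
\]
\end{definition}

The row sums of $V$ are at most $\ft^{n^2b}=M^{n^4}$. Consequently,
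\begin{equation}\label{eq:near}
\|x-a\|_\infty\le M^{n^4}/T+M/\Lambda\le M^{-2n}\qquad\text{for all }x\in S_a(Q),
\end{equation}
and the explicit system is a folding system.

\begin{lemma}\label{lem:GR}
Let $Z\in\{-1,0,1\}^{nb\times n}$ have rank $n$. Then $0<|\det(VZ)|<T$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:GR}]
We have $|\det(VZ)|\le n!\,M^{n^5}<T$. By the Cauchy--Binet formula,
$\det(VZ)=\sum_J\det V_J\det Z_J$, where $J=\{j_1<\dots<j_n\}$ selects columns of $V$ and rows
of $Z$. Vandermonde's formula gives
\[
\det V_J=\ft^{\,e(J)}\prod_{r<s}(\ft^{\,j_s-j_r}-1),\qquad e(J)=\sum_{r=1}^n(n-r+1)j_r .
\]
Let $j_r^*$ be the least $j$ such that the rows $0,\dots,j$ of $Z$ have rank $r$, and let
$J^*=\{j_1^*,\dots,j_n^*\}$. Then $\det Z_{J^*}\ne0$. Every other $J$ with $\det Z_J\ne0$
satisfies $j_r\ge j_r^*$ for all $r$ and hence $e(J)>e(J^*)$. It follows that
$\ft^{-e(J^*)}\det(VZ)$ is an integer congruent to $\pm\det Z_{J^*}$ modulo $\ft$. It is
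non-zero because $0<|\det Z_{J^*}|\le n!<\ft$.
\end{proof}

\begin{lemma}\label{lem:cubes}
Every hyperplane meets at most $4^n$ of the $M^n$ cubes $S_a(Q)$, $a\in\cA$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cubes}]
Suppose that a hyperplane $E$ meets more of them. Then more than $2^n$ of the corresponding
indices $a$ have the same matrix $D_a=D$. By \eqref{eq:odl} there are $a^0,\dots,a^n$ among
these such that the matrix $Z$ with columns $z(a^r)-z(a^0)$, $1\le r\le n$, has rank $n$. Let
$X$ have the columns $p(a^r)-p(a^0)$. Then $TX$ is an integer matrix congruent to $DVZ$ modulo
$T$. By Lemma~\ref{lem:GR} its determinant is non-zero, so $|\det X|\ge T^{-n}$.

Choose $x^r\in E\cap S_{a^r}(Q)$ and let $X'$ have the columns $x^r-x^0$. Then $\det X'=0$. The
entries of $X$ and $X'$ have modulus at most $M$ and differ by at most $2M/\Lambda$. The
Leibniz formula yields the contradiction $|\det X|\le2n\cdot n!\,M^n/\Lambda<T^{-n}$.
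\end{proof}

\begin{proposition}\label{prop:hit1}
The explicit system satisfies $\vartheta_k\le\theta^k$ for all $1\le k\le L-1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:hit1}]
Let $E$ be a hyperplane. Applying Lemma~\ref{lem:cubes} (if $t\le L-2$) or Lemma~\ref{lem:seg}
(if $t=L-1$) to the hyperplane $S^{-1}_{(a^1,\dots,a^{t-1})}(E)$ shows that
$\Prob(E\cap C_t\ne\emptyset\mid a^1,\dots,a^{t-1})\le\theta$. If $E$ meets $C_{j+k}$, then it
meets each of $C_{j+1},\dots,C_{j+k}$. Successive conditioning gives the claim.
\end{proof}

\subsection{Hitting probabilities for folding systems on graphs}

For vertices of an undirected graph we write $i\sim j$ if they are equal or adjacent.

\begin{definition}
Let $r\in\N$. A graph is \emph{$r$-routable} if for all vertex sets $I,J$ of equal size there
are permutations $\pi_1,\dots,\pi_r$ of the vertices with $\pi_s(i)\sim i$ for all $s,i$ and
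$(\pi_r\circ\dots\circ\pi_1)(J)=I$.
\end{definition}

\begin{proposition}\label{prop:hit2}
Let $M=8$ and let an $r$-routable graph on $\{1,\dots,n\}$ be given. For $1\le t\le L-2$ choose
numbers $p_{t,i}(j)\in(j-\frac18,j+\frac18)$, $1\le i\le n$, $0\le j\le7$, and matrices
$A_t\in\R^{n\times n}$ with $(A_t)_{ij}=0$ unless $i\sim j$, such that all $p_{t,i}(j)$ and all
$(A_t)_{ij}$ with $i\sim j$ are jointly algebraically independent over $\mathbb Q$. Let
$p_t(a)=(p_{t,i}(a_i))_{i\le n}$. Then for all sufficiently large $\lambda$ the maps
\begin{equation}\label{eq:graphsystem}
S_{t,a}(y)=p_t(a)+\lambda^{-1}D_aA_t^{-1}y
\end{equation}
form a folding system with $\vartheta_k\le2^{-n(k-r-1)}$ for all $1\le k\le L-1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:hit2}]
The determinant of $A_t$ is a non-zero integer polynomial in its free entries. So $A_t$ is
invertible, and \eqref{eq:graphsystem} is a folding system for large $\lambda$. For
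$v\in\R^n\setminus\{0\}$ let $m(v)$ be the $(\lfloor n/2\rfloor+1)$-th largest of the numbers
$|v_i|/\|v\|_\infty$. The function $m$ is continuous, and it is positive exactly if $v$ has more
than $n/2$ non-zero coordinates.

\emph{Step 1.} Consider the finitely many matrices
\begin{equation}\label{eq:products}
X=D^{(t)}A_t^\top D^{(t+1)}A_{t+1}^\top\cdots D^{(t'-1)}A_{t'-1}^\top,\qquad t'\ge t+r,
\end{equation}
where the $D^{(s)}$ are diagonal sign matrices. The minor of $X$ with rows $I$ and columns $J$ is
an integer polynomial in the free entries of the $A_s$. By routability, substituting suitable
permutation matrices for the $A_s$ gives it the value $\pm1$. Hence all minors of $X$ are
non-zero. If $v\ne0$ has $s\le n/2$ non-zero coordinates, then $Xv$ therefore has fewer than
$s$ zero coordinates. So $\max\{m(v),m(Xv)\}>0$ for all $v\ne0$. By compactness there is
$\varkappa>0$ such that this maximum is at least $\varkappa$ for all $v\ne0$ and all $X$ in
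\eqref{eq:products}. Call $v$ \emph{spread} if $m(v)\ge\varkappa$.

\emph{Step 2.} Fix $t$, $c\in\R$, and a vector $v$ whose support $I$ has size $s>n/2$. Put
$\xi_{ij}=v_ip_{t,i}(j)$ for $i\in I$, $0\le j\le7$. The $7s$ quotients $\xi_{ij}/\xi_{i0}$,
$j\ge1$, are algebraically independent. They lie in the field generated by a basis of the
$\mathbb Q$-span of the $\xi_{ij}$, so this span has dimension at least $7s$. Thus the rational
linear relations between the $8s$ numbers $\xi_{ij}$ form a space of dimension at most $s$.
Encode $(a_i)_{i\in I}$ by $(\mathbf 1_{\{a_i=j\}})_{i,j}\in\{0,1\}^{8s}$. The codes of two
solutions of $\langle v,p_t(a)\rangle=c$ differ by such a relation. By \eqref{eq:odl}, the
proportion of solutions in $\cA$ is at most $2^s/8^s\le2^{-n}$.

Consequently, for every $\mathcal B\subseteq\cA$ of proportion greater than $2^{-n}$, the
oscillation of $a\mapsto\langle v,p_t(a)\rangle$ over $\mathcal B$ is positive on the compact set
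of spread $v$ with $\|v\|_\infty=1$. It thus has a positive lower bound, uniformly in $t$,
$\mathcal B$, and $v$. Neither this bound nor $\varkappa$ depends on $\lambda$, and $S_{t,a}(Q)$
shrinks to $p_t(a)$ as $\lambda\to\infty$. For large $\lambda$ and every $t$, a hyperplane with a
spread normal vector therefore meets a proportion of at most $2^{-n}$ of the sets $S_{t,a}(Q)$.

\emph{Step 3.} Fix $a^1,\dots,a^j$ and a hyperplane $E$. For $j<t<j+k\le L-1$ let $v_t$ be a
normal vector of $S^{-1}_{(a^1,\dots,a^{t-1})}(E)$. It is determined by $a^1,\dots,a^{t-1}$, and
$v_t$ is a multiple of $D_{a^t}A_t^\top v_{t+1}$. By Step 1, any two times at which $v_t$ is not
spread differ by less than $r$. Hence the number $N_t$ of times $s\in(j,t]$ with spread $v_s$
satisfies $N_{j+k-1}\ge k-1-r$. By Step 2,
$2^{nN_t}\mathbf 1_{\{E\cap C_t\ne\emptyset\}}$, $j\le t<j+k$, is a supermartingale whose initial
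value is at most one. Since $C_{j+k}\subseteq C_{j+k-1}$, the claim follows.
\end{proof}

\section{Lower bounds for the number of ANN parameters}\label{sec:lower}

In this section we turn the hitting probabilities of Section~\ref{sec:hit} into lower bounds.
Proposition~\ref{prop:error} treats an arbitrary folding system. Its first step is a multi-step
version of the layer elimination in \cite{Saf}, and its other steps use \eqref{eq:moments} to pass
to the Gaussian measure. Corollary~\ref{cor:lower} combines it with
Propositions~\ref{prop:hit1} and \ref{prop:hit2}.

\subsection{ANN approximations for general folding systems}

\begin{proposition}\label{prop:error}
Let $\ff$ be the target function of a folding system, let $\Psi\in\bN_d$ have $h\ge0$ hidden layers
of widths $l_1,\dots,l_h$, and let $k_1,\dots,k_h\in\N$ satisfy $k_1+\dots+k_h\le L-1$. Then
\[
\|\cR(\Psi)-\ff\|^2_{L^2(\gamma_d)}\ge1-5\Bigl(\Lambda^{2-2L}+\sum_{i=1}^hl_i\vartheta_{k_i}\Bigr).
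\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Let $\beta=\sum_il_i\vartheta_{k_i}$ and $\delta=5(\Lambda^{2-2L}+\beta)$. Fix
$x_{n+1},\dots,x_d$ and put $u(y)=\cR(\Psi)(y/\Lambda,x_{n+1},\dots,x_d)$ for $y\in\R^n$. This is
the realization of an ANN with the same hidden widths.

\emph{Step 1.} Let $j_i=k_1+\dots+k_i$ and let $\mathcal E_i$ be the event that all neurons in the
first $i$ hidden layers are affine on $C_{j_i}$. The event $\mathcal E_0$ is certain. For
$1\le i\le h$ the event $\mathcal E_{i-1}$ is determined by $a^1,\dots,a^{j_{i-1}}$. On it, the
$l_i$ pre-activations of layer $i$ agree on $C_{j_{i-1}}$ with affine functions. The zero set of
each non-constant one is a hyperplane, which meets $C_{j_i}$ with conditional probability at most
$\vartheta_{k_i}$. If none of them does, then all pre-activations have constant sign on the convex
set $C_{j_i}$, and $\mathcal E_i$ occurs. Summing over $i$ shows that $u$ is affine on the segment
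$C_{L-1}$ with probability at least $1-\beta$.

\emph{Step 2.} Let $\Sigma$ be the disjoint union of all possible segments $C_{L-1}$, and let
$\cU\subseteq\Sigma$ be the union of those on which $u$ is not affine. The set $\cU$ is measurable
because being affine is a closed condition on $\omega$. The function $f$ vanishes outside
$\Sigma$. Write $w=(a^1,\dots,a^{L-2})$ and $a=a^{L-1}$. The determinants of the maps $S_w$ have
equal modulus, so polar coordinates for $\|\cdot\|_1$ give a constant $c_0>0$ with
\begin{equation}\label{eq:polar}
\int_\Sigma\chi(y)\,dy=c_0\,\mathbb E\biggl[\int_{\rho_a}^{\rho_a+\eta}
\chi\bigl(S_w(a+s\omega)\bigr)s^{n-1}\,ds\biggr]
\end{equation}
for all bounded measurable $\chi$ on $\Sigma$. In this integral
$f(S_w(a+s\omega))=g(\Lambda(s-\rho_a))$. For $\chi=f^2$ the inner integral therefore varies by a
factor of at most $(1+8M^n/T)^{n-1}\le2$. Step 1 now implies $\int_{\cU}f^2\le2\beta\int f^2$.

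\emph{Step 3.} Let $\phi(y)=\exp(-\|y\|_2^2/(2\Lambda^2))$. Since $\frac12\le\phi\le1$ on $Q$, we have
$\int_{\cU}f^2\phi\le4\beta\int f^2\phi$. On each set $S_w(Q)$, $w\in\cA^{L-2}$, let $\bar\phi$ be
the minimum of $\phi$ on this set. The set has $\|\cdot\|_\infty$-diameter at most
$2M\Lambda^{2-L}$, so $\ln\phi$ varies on it by at most $2nM^2\Lambda^{-L}\le\Lambda^{1-L}$. Hence
$0\le\phi-\bar\phi\le\Lambda^{1-L}\phi$ on $\Sigma$. On a segment outside $\cU$, the function
$s\mapsto(u\bar\phi)(S_w(a+s\omega))s^{n-1}$ is a polynomial of degree at most $n$. By
\eqref{eq:moments} and \eqref{eq:polar} we get $\int_{\Sigma\setminus\cU}fu\bar\phi=0$. Therefore
\[
\Bigl|\int fu\phi\Bigr|\le\int_{\cU}|fu|\phi+\Lambda^{1-L}\int|fu|\phi
\le\bigl(2\sqrt\beta+\Lambda^{1-L}\bigr)\Bigl(\int f^2\phi\Bigr)^{1/2}\Bigl(\int u^2\phi\Bigr)^{1/2}.
\]
The first factor on the right is at most $\sqrt\delta$. We substitute
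$y=\Lambda(x_1,\dots,x_n)$, integrate over $x_{n+1},\dots,x_d$, and apply the Cauchy--Schwarz
inequality. This gives $|\langle\ff,\cR(\Psi)\rangle|\le\sqrt\delta\,\|\cR(\Psi)\|$ in
$L^2(\gamma_d)$, whence
\[
\|\cR(\Psi)-\ff\|^2\ge\|\cR(\Psi)\|^2-2\sqrt\delta\,\|\cR(\Psi)\|+1\ge1-\delta.\qedhere
\]
\end{proof}

\subsection{ANN approximations for the two specific folding systems}

\begin{corollary}\label{cor:lower}
Let $1\le H<L$, $k=\lfloor(L-1)/H\rfloor$, $\eps\in(0,1)$, let $\ff$ be the target function of a
folding system, and let $\Psi\in\bN_d$ satisfy $\cH(\Psi)\le H$ and
$\|\cR(\Psi)-\ff\|_{L^2(\gamma_d)}\le\eps$. Then
\begin{enumerate}
\item\label{l1} it holds for the explicit system that $\cP(\Psi)\ge\frac{1-\eps^2}5\theta^{-k}$,
\item\label{l2} it holds for the explicit system, with $\kappa=\frac{1-\eps^2}{6(H+1)}$, that
$\cP(\Psi)\ge(\kappa\theta)^2\theta^{-2L/(H+1)}$, and
\item\label{l3} it holds for the system of Proposition~\ref{prop:hit2} that
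$\cP(\Psi)\ge\frac{1-\eps^2}52^{n(k-r-1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Let $l_1,\dots,l_h$ be the hidden widths of $\Psi$. Put $\vartheta=\theta^k$ for item~\ref{l1} and
$\vartheta=2^{-n(k-r-1)}$ for item~\ref{l3}. In both cases
$\vartheta\ge\max\{\vartheta_k,\Lambda^{2-2L}\}$. Proposition~\ref{prop:error} with $k_i=k$ gives
$1-\eps^2\le5\vartheta(1+\sum_il_i)$, and \eqref{eq:count} proves both items.

In item~\ref{l2} we may assume $\theta^{L-1}<\kappa$, since otherwise the asserted bound is at most
one. Then also $\Lambda^{2-2L}<\kappa$. Let $k_i$ be the least integer with
$l_i\theta^{k_i}\le\kappa$. It is positive. If $\sum_ik_i\le L-1$, then
Proposition~\ref{prop:error} gives $\eps^2\ge1-5(H+1)\kappa>\eps^2$. So $\sum_ik_i\ge L$. By
minimality $l_i>\kappa\theta^{1-k_i}$, and hence
\[
\cP(\Psi)^{h+1}\ge\prod_{i=1}^{h+1}l_{i-1}l_i\ge\prod_{i=1}^hl_i^2\ge(\kappa\theta)^{2h}\theta^{-2L}.
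\]
Taking roots and using $h\le H$ proves item~\ref{l2}.
\end{proof}

\section{Upper bounds for the number of ANN parameters}\label{sec:upper}

In this section we first represent the target functions exactly with $L$ hidden layers
(Proposition~\ref{prop:deep}). We then approximate the explicit target function with fewer layers
(Proposition~\ref{prop:shallow}). Finally, we reduce the depth of arbitrary ANNs
(Proposition~\ref{prop:general}). The last result uses Lemma~\ref{lem:patterns} and the merging of
layers in Lemma~\ref{lem:merge}.

\subsection{ANN representations for the target functions}

\begin{definition}
Let $G$ be a graph on $\{1,\dots,d\}$ and place the $i$-th input at the vertex $i$. An ANN in $\bN_d$
is \emph{$G$-local} if its last hidden layer has at most $33d$ neurons and if the neurons of its other
hidden layers can be placed at the vertices, at most $33$ per vertex and layer, such that a neuron at
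$i$ receives non-zero weights only from vertices $j\sim i$.
\end{definition}

In other words, locally connected layers with $33$ channels are followed by one fully connected hidden
layer. No weight sharing is required.

\begin{proposition}\label{prop:deep}
Let $\ff$ be the target function of a folding system.
\begin{enumerate}
\item\label{d1} For the explicit system there is $\Phi\in\bN_d$ with $\cR(\Phi)=\ff$, $\cH(\Phi)=L$,
hidden widths at most $5Mn$, and $|\Phi|\le M^{10n^7}$.
\item\label{d2} For the system of Proposition~\ref{prop:hit2} there is $\Phi\in\bN_d$ with
$\cR(\Phi)=\ff$, $\cH(\Phi)=L$, and $n+4$ neurons in the last hidden layer which is $G$-local for
every $G$ containing the given graph.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
\emph{Step 1: the function $\psi$.} Let $\zeta\colon\R\to\R$ be the continuous function which equals
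$(-1)^j(s-j)$ for $|s-j|\le\frac12$, $j\in\{0,\dots,M-1\}$, and is constant on the two remaining
half-lines. We apply it componentwise. Each digit $z_j(a)$ depends on a single coordinate of $a$. We
extend it to a continuous function $\hat z_j$ of this coordinate which is constant within distance
$\frac14$ of each of $0,\dots,M-1$, affine on the gaps, and constant on the two remaining half-lines.
On $K_a$ we have $\zeta(y)=D_a(y-a)$ and $\hat z(y)=z(a)$. Outside $\bigcup_aK_a$ we have
$\|\zeta(y)\|_\infty>\frac14$. It follows that
\begin{equation}\label{eq:psi}
\psi(y)=g\Bigl(\Lambda\Bigl[\|\zeta(y)\|_1-\tfrac18-T^{-1}\sum_j2^j\hat z_j(y)\Bigr]\Bigr).
\end{equation}
Indeed, on $K_a$ the square bracket equals $\|y-a\|_1-\rho_a$. Elsewhere it exceeds
$\frac18-M^n/T>\eta$, and both sides vanish.

The univariate functions $\zeta$, $|\zeta|$, and $\hat z_j$ are bounded by one, constant near
$-\infty$, and piecewise affine with slopes in $[-2,2]$. Their breakpoints are among the $4M+1$ points
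$\tau\in\frac14\Z\cap[-\frac12,M-\frac12]$. They are therefore affine combinations, with coefficients
of modulus at most $4$, of the neurons $(y_i-\tau)_+$. By \eqref{eq:psi}, $\psi$ is computed by this
layer of $(4M+1)n$ neurons and a second layer of $n+4$ neurons.

\emph{Step 2: the explicit folds.} The same layer of $(4M+1)n$ neurons computes
$F(y)=\Lambda(\zeta(y)-T^{-1}V\hat z(y))$. On $K_a$ we have $F=S_a^{-1}$. Outside $\bigcup_aK_a$ we have
$\|F(y)\|_\infty\ge\Lambda/8>M$. Since $S_a(Q)\subseteq K_a$, we obtain
\begin{equation}\label{eq:unfold}
\chi\circ F=\sum_{a\in\cA}\chi\circ S_a^{-1}\qquad\text{for every function $\chi$ which vanishes outside $Q$.}
\end{equation}
By induction $f=\psi\circ F^{L-2}$. Thus $\ff/\alpha$ is realized with $L$ hidden layers of width at most
$(4M+1)n$ and with parameters of modulus at most $\Lambda^2$.

\emph{Step 3: the factor $\alpha$.} We have $\psi\ge\frac12$ on
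$[\frac1{8n}+\frac1{2n\Lambda},\frac1{8n}+\frac1{n\Lambda}]^n$. Hence $f(\Lambda\,\cdot)\ge\frac12$ on a
cube of side $\Lambda^{-L}/(2n)$ in $\Lambda^{-1}Q$, where the density of $\gamma_n$ is at least
$\frac12(2\pi)^{-n/2}$. This gives $\alpha^{-2}\ge\frac18(6n)^{-n}\Lambda^{-nL}\ge\Lambda^{-2nL}$. Add to
each hidden layer a neuron with constant value one, and replace all biases after the first layer by
weights leaving these neurons. Then multiply all parameters by $\alpha^{1/(L+1)}\le\Lambda^n$. By positive
homogeneity the new realization is $\ff$. The widths are at most $5Mn$, and the parameters are bounded by
$\Lambda^{n+2}\le M^{10n^7}$. This proves item~\ref{d1}.

\emph{Step 4: the folds on a graph.} Let $\zeta_{t,i}(s)=(-1)^j(s-p_{t,i}(j))$, where $p_{t,i}(j)$ is the
point nearest to $s$ among $p_{t,i}(0),\dots,p_{t,i}(7)$. This function is well defined, continuous, and
piecewise affine with seven breakpoints, so nine neurons compute it. Let
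$F_t(y)=\lambda A_t(\zeta_{t,i}(y_i))_{i\le n}$. Then $F_t(y)=S_{t,a}^{-1}(y)$, where $a$ is the vector of
nearest indices, and this vector equals $a'$ whenever $y\in K_{a'}$. Hence \eqref{eq:unfold} holds for
$F_t$ and $S_{t,a}$, and $f=\psi\circ F_{L-2}\circ\dots\circ F_1$. Place each neuron which acts on the
$i$-th coordinate at the vertex $i$. The zero pattern of the $A_t$ and Step 1 with $4M+1=33$ show that the
ANN is $G$-local. Multiplying the output layer by $\alpha$ proves item~\ref{d2}.
\end{proof}

\subsection{Shallower ANN approximations for the explicit target function}\label{sub:spec}

\begin{proposition}\label{prop:shallow}
Let $\Phi$ be as in item~\ref{d1} of Proposition~\ref{prop:deep}, let $2\le H<L$, and let $\eps>0$. Then
$\Cost(\Phi,H,\eps)\le27Hd^2M^{2n\lceil(L-1)/(H-1)\rceil}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:shallow}]
Let $D$ be a diagonal sign matrix. For $a\ne a'$ in $\cA$, the last coordinate in which they differ shows
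that $|\nu(D(a-a'))|\ge1$. By \eqref{eq:near} we have $|\nu(D(x-a))|\le M^{-n}$ on $S_a(Q)$. So the intervals
$\nu(DS_a(Q))$, $a\in\cA$, are pairwise disjoint. The linear part of each $S_w$ is a multiple of a diagonal
sign matrix. Applying this to the longest common prefix of two words, we see that the intervals
$\nu(S_w(Q))$, $w\in\cA^k$, are pairwise disjoint for every $k$.

List these words as $w_1,\dots,w_N$, $N=M^{nk}$, in the order of their intervals, choose $\tau_j$ in the gap
after the $j$-th interval, and put
\[
\Gamma_k=S_{w_1}^{-1}+\sum_{j=1}^{N-1}\mathbf 1_{\{\nu>\tau_j\}}\bigl(S_{w_{j+1}}^{-1}-S_{w_j}^{-1}\bigr).
\]
The map $\Gamma_k$ equals $S_{w_j}^{-1}$ on the $j$-th slab, which contains $S_{w_j}(Q)$. Hence
$\chi\circ\Gamma_k=\sum_{w\in\cA^k}\chi\circ S_w^{-1}$ whenever $\chi$ vanishes outside $Q$. Write
$L-1=k_1+\dots+k_{H-1}$ with $1\le k_i\le\lceil(L-1)/(H-1)\rceil$. Then
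\[
f=f_*\circ\Gamma_{k_{H-2}}\circ\dots\circ\Gamma_{k_1},\qquad
f_*=\sum_{w\in\cA^{k_{H-1}-1}}\psi\circ S_w^{-1}.
\]
The bounded function $f_*$ is a sum of $M^{nk_{H-1}}$ functions of the form $g(c\|y-y_0\|_1-c')$. It is
computed by two hidden layers of width at most $3nM^{nk_{H-1}}$.

For an affine function $\ell$ and a point $y$ with $\nu(y)\ne\tau$ we have, for all large $R$,
\[
\mathbf 1_{\{\nu(y)>\tau\}}\ell(y)=\bigl(R(\nu(y)-\tau)+\ell(y)\bigr)_+-\bigl(R(\nu(y)-\tau)\bigr)_+ .
\]
Using this in each coordinate, we replace $\Gamma_k$ by one hidden layer with $2n+(n+1)(N-1)\le3nN$ neurons.
Each $\Gamma_k$ consists of finitely many affine bijections. For almost every input, therefore, none of the
intermediate points lies on one of the hyperplanes $\{\nu=\tau_j\}$, and the resulting ANN outputs the value
of $f$ for all large $R$. Its output is bounded by $\sup|f_*|$. After rescaling input and output, dominated
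convergence gives convergence to $\ff$ in $L^2(\gamma_d)$. Now \eqref{eq:count} and $2(H+1)\le3H$ yield the
claim.
\end{proof}

\subsection{Shallower ANN approximations for general ANNs}

\begin{lemma}\label{lem:merge}
Let $B\colon\R^l\to[0,\infty)^{l'}$ be computed by consecutive hidden layers with $U$ neurons in total and $N$
activation patterns. Then there are maps $B_R$, $R>0$, each computed by two hidden layers of width at most $NU$
and a linear map, such that for every $y$ we have $B_R(y)=B(y)$ for all large $R$, and such that
$\sup_R\|B_R(y)\|_\infty$ grows at most linearly in $y$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
For an activation pattern $\pi$, replace the activation of the neurons in $\pi$ by the identity and that of the
others by zero. The pre-activation of each neuron $i$ becomes an affine function $\ell_{\pi,i}$, and $B$ becomes
an affine map $B^\pi$. By induction over the layers, $y$ has the pattern $\pi$ if and only if
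$\ell_{\pi,i}(y)>0$ for $i\in\pi$ and $\ell_{\pi,i}(y)\le0$ for $i\notin\pi$. Put
\[
e_{\pi,R}=\sum_{i\in\pi}(1-R\ell_{\pi,i})_++\sum_{i\notin\pi}(\ell_{\pi,i})_+,\qquad
B_R=\sum_\pi\bigl(B^\pi-R\,e_{\pi,R}\cdot(1,\dots,1)\bigr)_+ .
\]
If $y$ has the pattern $\pi$, then $e_{\pi,R}(y)=0$ for large $R$, and the summand equals $B(y)$. Otherwise
$\inf_Re_{\pi,R}(y)>0$, and the summand vanishes for large $R$. Finally,
$0\le B_R\le\sum_\pi(B^\pi)_+$.
\end{proof}

\begin{proposition}\label{prop:general}
Let $\Phi\in\bN_d$ satisfy $\cH(\Phi)\le L$ and $\cP(\Phi)\le P$, and let $\eps>0$. Then
\begin{enumerate}
\item\label{g1} it holds for all $H\ge2$ that $\Cost(\Phi,H,\eps)\le3HP^2\exp(16\sqrt{LP}/H)$ and
\item\label{g2} it holds, if $\Phi$ is $G$-local, for all $3\le H<L$ and $K=\lfloor5L/H\rfloor$ that
\[
\Cost(\Phi,H,\eps)\le3H(33d)^2\,16^{33K\vol_G(K)},
\]
where $\vol_G(K)$ is the largest number of vertices in a ball of radius $K$ in $G$.
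\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Suppose that disjoint groups of consecutive hidden layers of $\Phi$ are replaced as in Lemma~\ref{lem:merge}. By
induction over the groups, the output at each fixed input is exact for large $R$, and it grows at most linearly,
uniformly in $R$. Hence the realizations converge to $\cR(\Phi)$ in $L^2(\gamma_d)$. It remains to choose the
groups. We may assume $\cH(\Phi)>H$.

For item~\ref{g1} give the $k$-th hidden layer the weight $\sqrt{l_{k-1}l_k}$. By the Cauchy--Schwarz inequality
the total weight $S$ is at most $\sqrt{LP}$. Let $m=\lfloor(H+1)/3\rfloor\ge H/4$. For $j=1,\dots,m-1$ retain the
first layer at which the accumulated weight reaches $jS/m$. The other hidden layers form at most $m$ groups, each
of weight at most $S/m$. By Lemma~\ref{lem:patterns}, each group has at most $\exp(8\sqrt{LP}/H)$ activation
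patterns. The new ANN has at most $3m-1\le H$ hidden layers, and all its widths are at most
$P\exp(8\sqrt{LP}/H)$. Now apply \eqref{eq:count}.

For item~\ref{g2} retain the last hidden layer. Since $\lfloor(H-1)/2\rfloor\ge H/4$ and $K\ge4L/H$, the other
hidden layers can be divided into at most $\lfloor(H-1)/2\rfloor$ groups of at most $K$ layers. A neuron in the
last layer of a group is computed by at most $U=33K\vol_G(K)$ neurons of the group. Apply Lemma~\ref{lem:merge} to
each of these subnetworks separately, with $N\le2^U$. The new widths are at most $33d\,U2^U\le33d\,4^U$, and
\eqref{eq:count} applies again.
\end{proof}

\section{Lower and upper bounds for the number of ANN parameters}\label{sec:main}

We now put Sections~\ref{sec:lower} and \ref{sec:upper} together. Theorem~\ref{thm:explicit} concerns the explicit
target functions. Theorems~\ref{thm:dense} and \ref{thm:local} concern the worst case over all ANNs of a given size
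and of a given connectivity. We repeatedly use that for integers $1\le H<L$
\begin{equation}\label{eq:floor}
k=\lfloor(L-1)/H\rfloor\ge L/(2H),
\end{equation}
which follows from $L\le(k+1)H\le2kH$.

\subsection{ANN approximations for explicitly specified target functions}

\begin{theorem}\label{thm:explicit}
Let $d\ge n\ge2$ and $L\ge2$, let $M\ge8$ be a power of two, and let $\ff$ be the target function of the explicit
system (cf.\ Definitions~\ref{def:fold} and \ref{def:explicit}). Then there exists a normalized $\Phi\in\bN_d$ with
$\cR(\Phi)=\ff$, with $L$ hidden layers of width at most $5Mn$, and with $|\Phi|\le M^{10n^7}$ such that for all
$\eps\in(0,1)$
\begin{enumerate}
\item it holds for all $1\le H<L$ that
\[
\Cost(\Phi,H,\eps)\ge\max\biggl\{\frac{1-\eps^2}5\Bigl(\frac M4\Bigr)^{n\lfloor\frac{L-1}H\rfloor},\
\Bigl[\frac{1-\eps^2}{6(H+1)}\Bigr]^2\Bigl(\frac M4\Bigr)^{2n(\frac L{H+1}-1)}\biggr\}
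\]
and
\item it holds for all $2\le H<L$ that
$\Cost(\Phi,H,\eps)\le27Hd^2M^{2n\lceil\frac{L-1}{H-1}\rceil}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Combine item~\ref{d1} of Proposition~\ref{prop:deep}, items~\ref{l1} and \ref{l2} of Corollary~\ref{cor:lower}, and
Proposition~\ref{prop:shallow}.
\end{proof}

\subsection{ANN approximations for worst-case target functions}

\begin{theorem}\label{thm:dense}
Let $d,L,P,H\in\N$ satisfy $2\le H<L$, $200\le\sqrt{P/L}\le100d$, and $2d\le\sqrt{LP}$, and let $\eps\in(0,1)$. Let
$\fW$ be the supremum of $\Cost(\Phi,H,\eps)$ over all normalized $\Phi\in\bN_d$ with $\cH(\Phi)\le L$ and
$\cP(\Phi)\le P$. Then
\[
\tfrac{1-\eps^2}5\,2^{\sqrt{LP}/(400H)}\le\fW\le3HP^2\,e^{16\sqrt{LP}/H}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
The upper bound is item~\ref{g1} of Proposition~\ref{prop:general}. For the lower bound apply
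Theorem~\ref{thm:explicit} with $M=8$ and $n=\lfloor\sqrt{P/L}/100\rfloor\in[2,d]$. The hidden widths are at most
$W=40n\le\frac25\sqrt{P/L}$, so $\cP(\Phi)\le2Wd+2LW^2\le P$. It remains to use $n\ge\sqrt{P/L}/200$ and
\eqref{eq:floor}.
\end{proof}

\begin{theorem}\label{thm:local}
Let $G$ be a graph on $\{1,\dots,d\}$ which has an $r$-routable subgraph with $n\ge2$ vertices, and let $L\ge2$. Then
there exists a normalized $G$-local $\Phi\in\bN_d$ with $L$ hidden layers, the last of width $n+4$, such that for all
$1\le H<L$, $\eps\in(0,1)$ it holds that
\[
\Cost(\Phi,H,\eps)\ge\tfrac{1-\eps^2}5\,2^{n(\lfloor(L-1)/H\rfloor-r-1)}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Relabel the vertices so that those of the subgraph are $1,\dots,n$. Numbers as in Proposition~\ref{prop:hit2} can be
chosen one after another, since each has to avoid only a countable set. Now combine item~\ref{d2} of
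Proposition~\ref{prop:deep} with item~\ref{l3} of Corollary~\ref{cor:lower}.
\end{proof}

To apply Theorem~\ref{thm:local} we recall two results on routing. Let $\mathrm{rt}(G)$ be the number of rounds of
swaps along disjoint edges needed to realize an arbitrary permutation of the vertices of $G$. A path with $\mu$
vertices has $\mathrm{rt}\le\mu$, and Cartesian products satisfy
$\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$; see Alon et al.\ \cite{ACG}. Hence the grid
$\{1,\dots,\mu\}^\Delta$ is $(2\Delta-1)\mu$-routable.

By Bene\v s \cite{Ben}, every permutation of $\{0,1\}^q$ is a composition of $2q$ permutations which change only the
bit in position $1,\dots,q,q,\dots,1$, respectively. The de Bruijn graph joins each word $x_1\dots x_q$ to
$x_2\dots x_q0$ and $x_2\dots x_q1$ and has degree at most four. A step along its edges can change the first bit and
rotate the word to the left, or change the last bit and rotate the word to the right. Using $q$ steps of each kind
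shows that this graph is $2q$-routable.

\begin{corollary}\label{cor:local}
Let $\eps\in(0,1)$ and $\Delta\in\N$. For $3\le H<L$ let $\fW_G$ be the supremum of $\Cost(\Phi,H,\eps)$ over all
normalized $G$-local $\Phi\in\bN_d$ with $L$ hidden layers. Then there exists $C>0$, depending only on $\eps$ and
$\Delta$, such that for all $d\ge2$ and $3\le H<L$, with $s=L/H$,
\begin{enumerate}
\item it holds, if $d=m^\Delta$ and $G$ is the grid $\{1,\dots,m\}^\Delta$, that
\[
C^{-1}s\min\{s^\Delta,d\}-C\le\ln\fW_G\le Cs\min\{s^\Delta,d\}+C\ln(dL)
\]
and
\item it holds, with the maximum taken over all graphs on $\{1,\dots,d\}$ of degree at most four, that
\[
C^{-1}s\min\{2^{s/C},d\}-C\le\max_G\,\ln\fW_G\le Cs\min\{2^{Cs},d\}+C\ln(dL).
\]
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
The upper bounds follow from item~\ref{g2} of Proposition~\ref{prop:general}, since $\vol_G(K)$ is at most
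$\min\{(2K+1)^\Delta,d\}$ and $\min\{5^K,d\}$, respectively. For the lower bounds let $k\ge s/2$ be as in
\eqref{eq:floor}. We may assume $k\ge8\Delta$, because otherwise $s$ is bounded and the lower bounds are negative for
large $C$. In the first case take a subgrid of side $\min\{m,\lfloor k/(4\Delta)\rfloor\}$. In the second case take the
de Bruijn graph with $q=\min\{\lfloor\log_2d\rfloor,\lfloor k/6\rfloor\}$ and add isolated vertices. In both cases
$r+1\le k/2$, so Theorem~\ref{thm:local} gives $\fW_G\ge\frac{1-\eps^2}52^{nk/2}$, where $n$ is the number of vertices
of the chosen subgraph. We have $n\ge\min\{d,(k/(8\Delta))^\Delta\}$ and $n\ge\frac12\min\{d,2^{k/6}\}$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Throughout let $L=d$. Item~\ref{i1} follows from Theorem~\ref{thm:explicit} with $n=d$ and $M=8$, together with
\eqref{eq:count} and \eqref{eq:floor}. Item~\ref{i2} follows from item~\ref{g1} of Proposition~\ref{prop:general}.
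Item~\ref{i3} follows in the same way as item~\ref{i1} if $M$ is the power of two in $[4d,8d)$. For this choice and
fixed $n$, $\eps$, and for $2\le H<d$, Theorem~\ref{thm:explicit} also gives
\[
\tfrac{2nd}{H+1}\ln d-O(\ln d)\le\ln\Cost(\Phi_{d,n},H,\eps)\le\tfrac{2nd}{H-1}\ln(8d)+O(\ln d),
\]
which proves the asymptotic formula.

For item~\ref{i4} apply Theorem~\ref{thm:local} to the de Bruijn graph with $q=\lfloor\log_2d\rfloor$, completed by
isolated vertices. Here $n=2^q>d/2$ and $k\ge d/(2H)\ge6q$. Hence $n(k-2q-1)\ge nk/2\ge d^2/(8H)$. The number of
non-zero parameters is at most $33d(d-1)(5\cdot33+1)+(d+4)(33d+2)+1\le6000d^2$.
\end{proof}

\begin{remark}\label{rem:smooth}
In \cite{GIJK} the target functions are continuously differentiable, $\eps\le\frac12$, and the constants may depend on
$\eps$. To obtain this formulation, let $\Phi$ be one of the ANNs in Theorem~\ref{thm:intro} and choose
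$f_d\in C_c^\infty(\R^d)$ with $\|f_d-\cR(\Phi)\|_{L^2(\gamma_d)}\le1/(4d)$. An ANN which approximates $f_d$ within
$\frac12$ approximates $\cR(\Phi)$ within $\frac34$. So the lower bounds hold for $f_d$ with $\frac1{12}$ in place of
$\frac{1-\eps^2}5$. For $d\ge1/(4\eps)$ the ANN $\Phi$ approximates $f_d$ within $\eps$. The finitely many other $d$
affect only the constant, because ANNs with one hidden layer are dense in $L^2(\gamma_d)$ (apply \cite[Theorem 1]{Hor}
to the bounded activation $s_+-(s-1)_+$) and can be extended by identity layers.
\end{remark}

\end{document}
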